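# The exact sample size for sequential selection of interactions, and an EBIC that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract** Selection among interactions is usually done by a stepwise search, and the available theory gives sufficient conditions for its consistency. We determine how many observations such a search needs, including the leading constant. For a sparse model with independent covariates and any integer $D$, we give an explicit number $n_D$. Above $n_D$, a sequential procedure that admits at most $D$ covariates per step is selection consistent. It uses an extended BIC (EBIC) that charges for covariates rather than features, and it needs no hierarchy. Below $n_D$, every sequential procedure of that width fails, whatever statistics it uses. Statistics of order $D$ and shallow circuits of size $p^{cD}$ fail as well. For pairwise interactions, $n_D$ is a weighted density of the interaction graph and is attained by least squares. The gain over the EBIC of He and Chen (2016) can be unbounded. We also find, for every interaction graph, the largest factor that sequential search can lose against exhaustive search.

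**Keywords** High-dimensional data · EBIC · Interactive model · Sequential procedure · Selection consistency · Computational lower bound

## 1 Introduction

In genetic mapping and other studies with many more covariates than observations, a covariate may matter only in combination with others. The usual description is the interactive linear model

$$y_i=\theta_\emptyset+\sum_{e\in E}\theta_e x_{ie}+\epsilon_i,\qquad x_{ie}=\prod_{j\in e}x_{ij},\qquad i=1,\dots,n. \tag{1}$$

A feature $e$ is a set of one or two of the $p$ covariates, and the errors are independent $N(0,\sigma^2)$. Finding $E$ takes a criterion for comparing models and a procedure for searching among them.

The EBIC of Chen and Chen (2008) is a standard criterion. He and Chen (2016) adapted it to (1), charging about $2\ln p$ for a main effect and $4\ln p$ for an interaction. In genetics, Manichaikul et al. (2009) proposed heavy and light interaction penalties, assigned according to the graph of the model.

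Many procedures impose a hierarchy between main effects and interactions (Bien et al. 2013; Hao and Zhang 2014). He and Chen (2016) argued that hierarchy is dispensable, and proposed a sequential procedure based on Luo and Chen (2014). Their consistency conditions require effects far above the level of detectability. Two questions therefore remain. What should an interaction cost? How much data is lost by searching sequentially?

We answer both for independent covariates. Say that a sequential procedure has *width* $D$ if each step examines sets of at most $D$ new covariates. Let $I(B\mid A)$ be the mutual information between the response and a set $B$ of active covariates, given another such set $A$. The sample size required at width $D$ is exactly, to first order,

$$n_D=\max_{A}\ \min_{1\le |B|\le D}\ \frac{|B|\ln p}{I(B\mid A)}.$$

It is attained by charging $2\ln p$ for each covariate and a negligible amount for each interaction. The result covers interactions of any fixed order, nonlinear links and growing numbers of active covariates. If $k$ covariates interact pairwise with equal strength, width $D\le k$ needs $D-1$ times fewer observations than the criterion of He and Chen.

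The case of unrestricted $D$ is classical when the response model is known. It is the capacity formula for screening experiments (Malyutov and Mateev 1980; see Scarlett and Cevher 2017). Lee et al. (2025) obtained a similar min–max formula for planted subgraphs, also without computational constraints. Decoders that iterate over small subsets have been used in fingerprinting (Meerwald and Furon 2012).

On the computational side, leap complexity determines the power of $p$ in the cost of learning a sparse function by statistical queries (Abbe et al. 2023; Joshi et al. 2024). It depends on which subsets carry information, but not on how much they carry. Sharp constants for low-degree tests are known in particular symmetric models, such as linear regression and group testing (Bandeira et al. 2022; Coja-Oghlan et al. 2022). To our knowledge, no earlier result gives the sharp sample size at each search width for general sparse models, or for model (1). Our lower bounds are unconditional. They concern three specified classes of procedures, not all polynomial-time algorithms.

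Section 2 introduces the criterion and states its consistency. Section 3 gives the matching lower bounds. Section 4 treats model (1) by least squares, and Sect. 5 compares interaction graphs. All proofs of theorems are in the appendix.

## 2 A covariate EBIC and its selection consistency

Let $(y_i,x_{i1},\dots,x_{ip})$, $i\le n$, be i.i.d. The covariates are independent with a common law $\mu$ on an arbitrary measurable space. Write $\boldsymbol y$ for the response vector, $X$ for the covariate array, and $X_T$ for its columns in $T$.

There are $k$ active covariates, at unknown distinct positions $u(1),\dots,u(k)$. Put $[k]=\{1,\dots,k\}$ and $S=u([k])$. Given the covariates, the response has density $f(y\mid x_{u(1)},\dots,x_{u(k)})$ with respect to a $\sigma$-finite measure $dy$. Limits are taken as $n,p\to\infty$, and the model and $D$ may vary along the sequence.

For $A\subseteq[k]$, let $f_A$ be the conditional density of the response given only the covariates at $u(A)$. For disjoint $A$ and $B$, let $I(B\mid A)=\mathrm E\ln(f_{A\cup B}/f_A)$. Define

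$$\rho_D=\min_{A\subsetneq[k]}\ \max_{\substack{B\subseteq[k]\setminus A\\ 1\le|B|\le D}}\frac{I(B\mid A)}{|B|},\qquad n_D=\frac{\ln p}{\rho_D}\in(0,\infty]. \tag{2}$$

We use the following conditions.

- **(A1)** $k\le K$, where $K$ is known and $K\ln(Kn)=o(\ln p)$.
- **(A2)** $(\sup f)^{1/2}\int f_\emptyset^{1/2}\,dy\le n^{C_0}$ for a constant $C_0$.
- **(A3)** The law $\mu$ is known. So is a finite family $\mathcal F$ of conditional densities, each with at most $K$ covariate arguments, such that $\ln|\mathcal F|=o(\ln p)$. Some $f^*\in\mathcal F$ with $k$ arguments satisfies $\mathrm E\int|f-f^*|\,dy=o(1/n)$.

For a set $T$ of at most $K$ covariates, let $\Lambda(T)$ be the maximum of $\sum_i\ln g(y_i\mid x_{ij},\,j\in T)$. Here $g$ ranges over the densities obtained from a member of $\mathcal F$ by placing the covariates of $T$ in distinct arguments and integrating out the other arguments. For a constant $\eta>0$, the *covariate EBIC* is

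$$\mathrm{EBIC}_{\rm cov}(T)=-2\Lambda(T)+2(1+\eta)|T|\ln p. \tag{3}$$

The search of width $D$ is as follows.

- **Initialization:** Take $T=\emptyset$.
- **Iteration:** Among the sets obtained by adding at most $D$ covariates to $T$, find one with the smallest criterion. Move to it if it is strictly better than $T$; otherwise stop.
- **Output:** The final set $\hat S$.

**Theorem 1** *Assume (A1)–(A3), and let $0<\eta<\alpha$ be constants. If $n\ge(1+\alpha)n_D$, then $P(\hat S=S)\to1$.*

Under (A1), conditions (A2) and (A3) are mild. Consider a Gaussian or logistic model with at most $K$ product features of bounded order, and standardized covariates of known law. Suppose that the coefficients, $\sigma$ and $1/\sigma$ are bounded by a power of $n$. Then (A2) holds; in the Gaussian case use $\int f_\emptyset^{1/2}\le\{\pi(1+\mathrm Ey^2)\}^{1/2}$. Listing all feature sets, with parameters rounded to a polynomially fine grid, gives (A3) with $\ln|\mathcal F|=O(K\ln(Kn))$. Thus the features, the coefficients, $\sigma$ and $k$ may all be unknown.

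A covariate may also be a block of $b$ arbitrarily dependent measurements. The same construction then finds the active blocks if $K\ln(Kbn)=o(\ln p)$.

The search evaluates $p^{D+o(1)}$ likelihoods. For covariates with boundedly many levels, each takes $p^{o(1)}$ operations. Integrating out the undiscovered covariates lets the criterion use effects on the variance and shape of the response, in the spirit of Jiang and Liu (2014).

For $D\ge k$, (2) reduces to the classical formula

$$\rho_k=\min_{\emptyset\ne U\subseteq[k]}\frac{I(U\mid U^c)}{|U|}. \tag{4}$$

Taking $B=A^c$ in (2) gives one inequality. For the other, let $U$ attain the minimum $r$ in (4). For $B\subseteq U$, the chain rule gives $I(B\mid U^c)=I(U\mid U^c)-I(U\setminus B\mid U^c\cup B)\le r|B|$.

## 3 Optimality of the sequential search

In this section the positions $u$ are uniformly random. For a procedure that treats the covariates symmetrically, this is equivalent to fixing them. A procedure may know everything about the model except $u$. We consider three classes.

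A *sequential procedure of width $D$* makes $p^{o(1)}$ steps. At each step it scores every set $T$ of at most $D$ covariates and picks the best, breaking ties in a fixed order. The score may be any measurable function of $T$, $X_T$, $\boldsymbol y$, the sets picked earlier, their columns, and independent random numbers. The output is any model built from picked covariates, so deletions and restarts are allowed. Stepwise regression, orthogonal matching pursuit and marginal screening for model (1) have width at most two. So does the procedure of He and Chen (2016).

A *statistic of order $D$* is a sum $F=\sum_{|T|\le D}F_T(\boldsymbol y,X_T)$ with values in a Euclidean space. This is the coordinate degree of Hopkins (2018), with whole columns as coordinates. It includes every polynomial of degree $D$ in $X$ whose coefficients are functions of $\boldsymbol y$.

A *circuit* combines binary inputs through NOT gates and through AND and OR gates of unlimited fan-in. Each input may be any function of $\boldsymbol y$ and at most $D/2$ columns, such as the outcome of a test in a fitted model. Its size is its number of nodes and wires.

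Let $A$ attain the minimum in (2), and put $U=[k]\setminus A$. Let $X^\circ$ be $X$ with the columns at $u(U)$ replaced by independent copies. Given $u(A)$, the data $(\boldsymbol y,X^\circ)$ are independent of the positions $u(U)$.

**Theorem 2** *Assume (A1) and (A2), and let $D=p^{o(1)}$. Suppose that $n\le(1-\alpha)n_D$ for a constant $\alpha\in(0,1)$. For any given procedure of the kind named below, the corresponding statement holds with probability tending to one.*

*(a) A sequential procedure of width $D$ picks none of the active covariates $u(U)$.*

*(b) A statistic of order $D$, with terms square integrable at $(\boldsymbol y,X^\circ)$, satisfies*

$$\|F(\boldsymbol y,X)-F(\boldsymbol y,X^\circ)\|^2\le p^{-\alpha/4}\,\mathrm E\|F(\boldsymbol y,X^\circ)-\mathrm EF(\boldsymbol y,X^\circ)\|^2 .$$

*(c) A circuit with size at most $p^{\alpha D/14}$, with $p^{o(1)}$ outputs, and with depth $h$ such that $h(D+\ln h)=o(\ln p)$, gives the same output on $(\boldsymbol y,X)$ and $(\boldsymbol y,X^\circ)$.*

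*(d) If $D\ge k$, an arbitrary estimator of $S$ is incorrect.*

By Theorem 1 and part (a), $n_D$ is the exact threshold at every width. No other score, penalty or stopping rule improves on (3) by a constant factor, since $\eta$ can be arbitrarily small.

Parts (b) and (c) extend the obstruction to methods that pool evidence over all covariates. In (b), let $F=(F_1,\dots,F_p)$ be importance scores with $\sum_j\mathrm EF_j(\boldsymbol y,X^\circ)^2\le p^{o(1)}$. Then the scores of the covariates $u(U)$ tend to zero in probability on the actual data. In (c), a circuit that outputs a list of covariates misses all of $u(U)$. In particular, constant-depth circuits of polynomial size fail whenever $n\le(1-\alpha)n_D$ holds eventually for each fixed $D$.

Part (c) uses the sensitivity method of Rossman (2008). For circuit lower bounds in other planted problems, see Gamarnik et al. (2023) and, for planted $k$-XOR and $k$-SUM, arXiv:2612.39335.

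## 4 A sequential procedure for interactive linear models

We return to model (1), with $p_0=|E|\ge1$ and $\theta_e\neq0$ for $e\in E$. We now select the features themselves, allow $p$ to be polynomial in $n$, and no longer require the covariate law to be known.

- **(B1)** The covariates are i.i.d. with mean 0, variance 1 and bounded sub-Gaussian norm, and are independent of the errors.
- **(B2)** $\ln p=O(n^\kappa)$ and $p_0=O(n^\nu)$ with $\kappa<1/3$ and $\nu<1/6$, and $\ln p_0=o(\ln p)$.

The growth rates in (B2) are those assumed by He and Chen (2016). Identify $S$ with $[k]$ and put

$$\Delta(B\mid A)=\sum\{\theta_e^2:\ e\in E,\ e\subseteq A\cup B,\ e\cap B\ne\emptyset\}.$$

Define $\rho_D^*$ and $n_D^*$ by (2), with $\Delta/(2\sigma^2)$ in place of $I$. Thus

$$n_D^*=2\sigma^2\ln p\ \max_A\min_{1\le|B|\le D}\frac{|B|}{\Delta(B\mid A)}. \tag{5}$$

Since $\Delta$ obeys the chain rule, the analogue of (4) holds too.

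Let $z_e=(x_{1e},\dots,x_{ne})^\tau$, and let $a>0$ be a tuning parameter. The procedure is as follows.

- **Strong features:** Begin with the model $s$ containing only the intercept. Compute its least squares residual $r$ and the statistics $t_e=\sqrt n\,z_e^\tau r/(\|z_e\|\,\|r\|)$. While $\max_e t_e^2>9\ln p$, add a maximizing feature to $s$ and recompute.
- **Weak features:** Keep the final $t_e$ fixed. Starting from the covariates that occur in $s$, run the search of width $D$ with the criterion
$$-\sum_{e\subseteq T}(t_e^2-a)_++2(1+\eta)|T|\ln p. \tag{6}$$
- **Output:** The set $\hat E$ consisting of the features added to $s$ and all features $e$ inside the final $T$ with $t_e^2>a$.

**Theorem 3** *Assume (B1) and (B2), let $2\le D=O(p_0)$, and let $0<\eta<\alpha<1$ be constants.*

*(a) Suppose that $\ln(2p_0)=o(a)$ and $a=o(n\min_{e\in E}\theta_e^2/\sigma^2)$. If $n\ge(1+\alpha)n_D^*$, then $P(\hat E=E)\to1$.*

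*(b) If $n\le(1-\alpha)n_D^*$, all conclusions of Theorem 2 hold, with $A$ attaining the maximum in (5).*

The condition on individual coefficients in (a) does not involve $p$. The dimension enters only through (5), where the features of a group of covariates pay for that group jointly. For $D=2$ the procedure takes $O(np^2p_0)$ operations, as matching pursuit does.

The EBIC of He and Chen (2016) cannot pool features in this way. Suppose that one interaction has $n\theta_e^2/\sigma^2\le(4-\alpha)\ln p$. Deleting it from the true model raises $n\ln\mathrm{RSS}$ by at most $(4-\alpha+o_p(1))\ln p$. With their tuning, it lowers the penalty by at least $(4-o(1))\ln p$. The true model is then not the minimizer.

## 5 Comparison of interaction graphs

### 5.1 Equal effects

Suppose that there are no main effects and that all interactions have magnitude $\theta$. Call a set of at most $D$ vertices *densest* if it spans the most edges per vertex among such sets. If every vertex lies in a densest set, the minimum over $A$ in (2) occurs at $A=\emptyset$. Indeed, for a densest $B\not\subseteq A$, the part $B\cap A$ is no denser than $B$, so $B\setminus A$ adds at least as many edges per vertex. This gives Table 1.

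**Table 1** Thresholds in units of $\sigma^2\ln p/\theta^2$, for $2\le D\le k$. The He–Chen column is a necessary sample size.

| Interaction graph on $k$ covariates | He–Chen EBIC | Width $D$ | Unrestricted |
|---|---|---|---|
| Disjoint pairs | 4 | 4 | 4 |
| Tree | 4 | $2D/(D-1)$ | $2k/(k-1)$ |
| Complete | 4 | $4/(D-1)$ | $4/(k-1)$ |
| Connected, $d$-regular, no cycle of length $\le D$ | 4 | $2D/(D-1)$ | $4/d$ |

The price $4\ln p$ is therefore correct for isolated pairs and too high in the other cases. In the last row, let the shortest cycle grow with $p$. The thresholds of fixed widths then decrease to 2, while exhaustive search needs only $4/d$.

### 5.2 Arbitrary effects

Let $H$ be a graph on $[k]$, and let $U\subseteq[k]$. Give weights $\lambda_B\ge0$ to the subsets $B\subseteq U$ of size at most $D$. Require that each vertex of $U$, and each edge of $H$ inside $U$, be contained in sets of total weight at least one. Let $\tau_D(U)$ be the least possible value of $\sum_B\lambda_B|B|$.

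**Theorem 4** *Let $D\ge2$. Over all models (1) with $k$ active covariates, arbitrary main effects, and interactions confined to the edges of $H$,*

$$\max\frac{n_D^*}{n_k^*}=\Gamma_D(H):=\max_{\emptyset\ne U\subseteq[k]}\frac{\tau_D(U)}{|U|}.$$

Thus bounded width comes arbitrarily close to exhaustive search, uniformly over a class of graphs, if and only if $\sup_H\Gamma_D(H)\to1$ as $D\to\infty$. In words, every subgraph must be coverable by small pieces with little overlap. Hierarchy plays no part in this condition.

For example, a planar graph on $m$ vertices can be covered, edges included, by sets of at most $D$ vertices with total size $m+O(m/\sqrt D)$ (Frederickson 1987, Lemma 1). Hence $n_D^*\le\{1+O(D^{-1/2})\}\,n_k^*$ for every planar interaction graph, whatever its degrees and coefficients.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants. Write $\ell(A)$ for the log-likelihood of the $n$ observations under $f_A$. We often use the bound $\sum_{\emptyset\ne B\subseteq[k]}x^{|B|}\le2kx$, valid for $0\le kx\le1/2$. The first lemma is a truncation argument of the kind used by Wong and Shen (1995).

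**Lemma 1** *Under (A2), for each $\delta\in(0,1)$ there is $c>0$ such that, for all disjoint $A,B$ and all $x\ge0$,*

$$P\{|\ell(A\cup B)-\ell(A)-nI(B\mid A)|\ge\delta nI(B\mid A)+x\}\le6e^{-cx/\ln n}.$$

*Proof* Let $\xi=\ln(f_{A\cup B}/f_A)$ for one observation, let $I=\mathrm E\xi$, and put $\psi(\xi)=e^{-\xi}-1+\xi\ge0$. Since $\mathrm Ee^{-\xi}\le1$, we have $\mathrm E\psi(\xi)\le I$. By Jensen's inequality,

$$\mathrm Ee^{\xi/2}\le(\sup f)^{1/2}\,\mathrm E\int f_A^{1/2}dy\le n^{C_0}.$$

Let $b=8+4(C_0+1)\ln n$. For $\xi\le b$ we have $\xi^2e^{|\xi|/b}\le Cb\,\psi(\xi)$; when $\xi\ge0$ this follows from $\psi(\xi)\ge\xi^2/(2+\xi)$. For $\xi>b$ we have $\xi^2e^{\xi/b}\le Ce^{\xi/2-b/4}$. Taylor's formula therefore gives, for $|t|\le1/b$ and a constant $C\ge1$,

$$\mathrm Ee^{t\xi}\le\exp\{tI+Ct^2(bI+1/n)\}.$$

Chernoff's inequality with $t=\pm\delta/(Cb)$ bounds each tail by $\exp(1-|t|x)$. □

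### Proof of Theorem 1

Identify $S$ with $[k]$. Choose $\delta>0$ with $3\delta<\eta$ and $(1-\delta)(1+\alpha)-3\delta>1+\eta$. For $A\subsetneq S$, let $B_A$ attain the inner maximum in (2). We claim that, with probability tending to one, the following hold for all $A\subseteq S$ and $J\subseteq S^c$ for which they are defined:

$$\Lambda(A\cup J)\le\ell(A)+\{(1+\delta)|J|+\delta\}\ln p, \tag{7}$$
$$\Lambda(A)\ge\ell(A)-\delta\ln p, \tag{8}$$
$$\ell(A\cup B_A)-\ell(A)\ge\{(1-\delta)(1+\alpha)|B_A|-\delta\}\ln p. \tag{9}$$

*Verification of (7).* This is the usual code-length argument (Barron and Cover 1991). Given $X_{A\cup J}$, the responses have density $\prod_if_A$. Hence $\mathrm E\prod_i(g/f_A)\le1$ for each of the at most $|\mathcal F|K^K$ candidates $g$. By Markov's inequality, the total failure probability is at most $2^K|\mathcal F|K^Kp^{-\delta}\sum_{j\ge0}p^{-\delta j}\to0$.

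*Verification of (8).* If the data came from $f^*$, each event $\{\prod_if_A>p^\delta\prod_if_A^*\}$ would have probability at most $p^{-\delta}$. Their union would have probability at most $2^Kp^{-\delta}\to0$. By (A3), the two laws of the data differ by $o(1)$ in total variation.

*Verification of (9).* We have $nI(B_A\mid A)\ge(1+\alpha)|B_A|\ln p$. By Lemma 1, the total failure probability is at most $6\cdot2^Ke^{-c\delta\ln p/\ln n}$, which tends to zero by (A1).

For $J\ne\emptyset$, (7) and (8) give $\Lambda(A\cup J)-\Lambda(A)\le(1+3\delta)|J|\ln p$. A set containing inactive covariates is therefore strictly worse than its active part, and the search never leaves $S$. For $A\subsetneq S$, (7)–(9) give $\Lambda(A\cup B_A)-\Lambda(A)>(1+\eta)|B_A|\ln p$. So the search does not stop before reaching $S$. □

### Proof of Theorem 2

Let $w_j$ be the column at $u(j)$. Put $\beta=\alpha/2$ and $\mathcal B=\{B\subseteq U:1\le|B|\le D\}$. We first find an event $G$, determined by $(\boldsymbol y,w)$, such that $P(G)\to1$ and

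$$\mathrm E[\Psi(\boldsymbol y,w_A,w_B,\omega)1_G]\le p^{(1-\beta)|B|}\,\mathrm E\,\Psi(\boldsymbol y,w_A,\tilde w_B,\omega) \tag{10}$$

for all $B\in\mathcal B$ and all $\Psi\ge0$. Here $\omega$ is any random element independent of $(\boldsymbol y,w)$, such as $u$ and the inactive columns, and $\tilde w_B$ is a fresh copy of $w_B$.

Take

$$G=\{\ell(A\cup B)-\ell(A)\le(1-\beta)|B|\ln p\ \text{ for all }B\in\mathcal B\}.$$

Since $nI(B\mid A)\le(1-\alpha)|B|\ln p$ on $\mathcal B$, Lemma 1 and (A1) give $P(G^c)\le6\sum_{B\in\mathcal B}e^{-c|B|\ln p/\ln n}\to0$. The density of $(\boldsymbol y,w_A,w_B)$ relative to $(\boldsymbol y,w_A,\tilde w_B)$ is $e^{\ell(A\cup B)-\ell(A)}$. Keeping only the constraint for $B$ in $G$ and changing measure proves (10).

The rest of the proof uses only (10) and $k=p^{o(1)}$.

*Part (a).* Suppose that some picked set meets $u(U)$, and let the first such set meet it in $u(B)$. Then $B\in\mathcal B$. Rerun the procedure with all candidates that meet $u(U\setminus B)$ barred. Removing losing candidates changes neither the other scores nor the winner. By induction, the rerun makes the same choices up to and including this step.

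Let $\mathcal E_B$ be the event that this rerun, at one of its $N=p^{o(1)}$ steps, picks a set containing $u(B)$. We have shown that some $\mathcal E_B$ occurs. The event $\mathcal E_B$ does not involve $w_{U\setminus B}$, so (10) applies to it.

Replace $w_B$ by $\tilde w_B$ and condition on the positions $u(j)$, $j\notin B$. The data seen by the rerun are now independent of $u(B)$, which is uniform among the remaining positions. So $\mathcal E_B$ has probability at most $N(2D/p)^{|B|}$ after the replacement. By (10),

$$P\Big(\bigcup_{B\in\mathcal B}\mathcal E_B\Big)\le P(G^c)+N\sum_{B\in\mathcal B}(2Dp^{-\beta})^{|B|}\to0 .$$

*Part (d).* The probability of finding $S$ is maximized by the posterior mode. This is the $k$-set whose likelihood, summed over its $k!$ orderings, is largest. It is a one-step procedure of width $k$, so (a) applies.

*Part (b).* Condition on $\boldsymbol y$, $w_A$ and the positions of $A$. The other columns of $X^\circ$ are then i.i.d. Let $F=\sum_{|T|\le D}\hat F_T$ be the Hoeffding decomposition in these columns. Its terms are orthogonal at $X^\circ$. Hence $V=\sum_{T\ne\emptyset}\mathrm E\|\hat F_T(X^\circ)\|^2$ is at most the variance in the statement. Applying (10) to each original term $F_T$ shows that the decomposition also holds at $X$, almost surely on $G$.

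For $B\in\mathcal B$, let $Q_B$ be the sum of the $\hat F_T$ with $T\cap u(U)=u(B)$. Then

$$F(X)-F(X^\circ)=\sum_{B\in\mathcal B}\{Q_B(X)-Q_B(X^\circ)\}.$$

Orthogonality and averaging over $u(U)$ give $\mathrm E\|Q_B(X^\circ)\|^2\le(2D/p)^{|B|}V$. Since $Q_B(X)$ does not involve $w_{U\setminus B}$, (10) gives $\mathrm E[\|Q_B(X)\|^21_G]\le(2Dp^{-\beta})^{|B|}V$. By Minkowski's inequality,

$$\mathrm E[\|F(X)-F(X^\circ)\|^21_G]\le4V\Big\{\sum_{B\in\mathcal B}(2Dp^{-\beta})^{|B|/2}\Big\}^2\le p^{-\beta+o(1)}V .$$

Markov's inequality completes the proof.

*Part (c).* We use the switching lemma of Håstad (1986). Take a disjunctive or conjunctive normal form of width $t$. Leave each variable free with probability $q$, and otherwise fix it at random. The lemma says that the result has a decision tree of depth at most $t$, except with probability at most $(5qt)^t$.

*Step 1: a sensitivity bound.* Let $m=p-|A|$. Let $g$ be a function on $\{0,1\}^m$ computed in depth $h$ by at most $p^D$ gates, from inputs that each depend on at most $D$ coordinates. Choose a uniform point $z$ and a uniform set $J$ of $b$ coordinates, where $1\le b\le D$. We claim that, for large $p$,

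$$P\{g\text{ depends on every coordinate of }J\text{ when the others are fixed at }z\}\le p^{-(1-\beta/2)b}. \tag{11}$$

Put $\delta=\beta/4$, $q=p^{-\delta/h}$ and $t=\lceil4Dh/\delta\rceil$. The condition on $h$ gives $2^t=p^{o(1)}$ and $5t\le p^{\delta/(2h)}$, so $(5qt)^t\le p^{-2D}$. A gate whose inputs have decision trees of depth $t$ is a normal form of width $t$. Apply $h$ successive random restrictions, one for each layer. Except with probability $p^{-D}$, the restricted $g$ depends on at most $2^t$ variables.

At least $p^{1-\delta}/4$ variables remain free, except with probability $p^{-D}$. Choose $J$ uniformly among the free variables, or among all variables if fewer than $b$ are free. Fix the other free variables at random. By symmetry this produces the random subcube in (11). The probability in (11) is therefore at most $2p^{-D}+(2^{t+2}p^{\delta-1})^b$, which proves the claim.

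*Step 2: embedding the data in a cube.* Index the coordinates by the positions outside $u(A)$. Let $X'$ have the true columns at $u(U)$ and fresh columns at the other such positions. Draw $z$ uniformly and independently. For $v\in\{0,1\}^m$, let $X(v)$ take column $j$ from $X^\circ$ if $v_j=z_j$, and from $X'$ otherwise. The columns at $u(A)$ stay fixed. Then $X(z)=X^\circ$, and flipping the coordinates $u(U)$ of $z$ gives $X$.

Each node $g$ of the circuit is now a function of $v$. Let $\mathcal E_{g,B}$ be the event in (11) with $J=u(B)$. It involves $X'$ only at $u(B)$, so (10) applies.

After $w_B$ is replaced by $\tilde w_B$, we may take all of $X'$ to be fresh. Given $\boldsymbol y$, $w_A$ and the positions of $A$, the map $v\mapsto X(v)$ is then independent of $(z,u(B))$. So (10) and (11) give $P(\mathcal E_{g,B}\cap G)\le p^{-\beta|B|/2}$. Consequently,

$$P\Big(G\cap\bigcup_{|B|=b}\mathcal E_{g,B}\Big)\le p^{-\beta b/3},\qquad1\le b\le D. \tag{12}$$

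*Step 3: passing through the circuit.* For each AND or OR gate, add as nodes the ANDs or ORs of the initial segments of its list of inputs. There are at most $2p^{\beta D/7}$ nodes in all. Each is computable in depth $h$, so it satisfies (12). Each non-input node is now a function of at most two earlier nodes.

Let $B(g)\subseteq U$ index the coordinates on which $g$ depends when those outside $u(U)$ are fixed at $z$. If $B(g)\in\mathcal B$, then $\mathcal E_{g,B(g)}$ occurs. Inputs have $|B(g)|\le D/2$. If some node has $|B(g)|>D/2$, the first such node has $|B(g)|\le D$. By (12), this happens on $G$ with probability $O(p^{\beta D/7-\beta D/6})\to0$.

Otherwise every output has $|B(g)|\le D/2$. By (12) again, the probability on $G$ that some output has $1\le|B(g)|\le D/2$ is at most $p^{o(1)-\beta/3}\to0$. An output with $B(g)=\emptyset$ has the same value at $X$ and $X^\circ$. □

### Proof of Theorem 3

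Take $\sigma=1$ and put $L=\sqrt{\ln p}$. A centered sum of $n$ independent variables of bounded $\psi_{1/2}$ norm exceeds $C(\sqrt{nt}+t^2)$ in absolute value with probability at most $2e^{-t}$ (Kuchibhotla and Chakrabortty 2022, Theorem 3.1). Apply this to the products $x_{ie}x_{ie'}$ with $t=5\ln p$. With probability tending to one,

$$|z_e^\tau z_{e'}/n-1\{e=e'\}|\le\gamma:=CL/\sqrt n \tag{13}$$

for all features, the intercept included. By (B2), the quantities $p_0\gamma L$, $p_0^2\gamma$ and $p_0^4L^2/n$ tend to zero.

*Part (a).* Condition on a design satisfying (13). Let $\zeta_e=z_e/\|z_e\|$ and $N_e=\zeta_e^\tau\boldsymbol\epsilon$, a standard normal variable. With probability tending to one,

$$\|\boldsymbol\epsilon\|^2=n(1+o(1)),\qquad\max_e|N_e|\le\sqrt5L,\qquad\max_{e\subseteq S}N_e^2=o(a). \tag{14}$$

We need one more bound. Let $J\subseteq S^c$ with $1\le|J|\le D$, and let $\mathcal R$ be any family of features that lie in $S\cup J$ and meet $J$. With probability tending to one, for all such $J$ and $\mathcal R$,

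$$\sum_{e\in\mathcal R}N_e^2\le(2+\eta)|J|\ln p+a|\mathcal R|/2. \tag{15}$$

To verify this, note that only $O(p_0^2)$ features are eligible for a given $J$. The covariance matrix of their $N_e$ thus has norm $1+O(p_0^2\gamma)=1+o(1)$. Chernoff's inequality with parameter $(1+\eta/4)/(2+\eta)\in(1/4,1/2)$ bounds the failure probability by $p^{-(1+\eta/4)|J|}(Ce^{-a/8})^{|\mathcal R|}$. The second factor sums over $\mathcal R$ to $(1+Ce^{-a/8})^{O(p_0^2)}\to1$. The first sums over $J$ to $o(1)$.

*Strong features.* Suppose that $s$ contains only the intercept and members of $E$. Put $m_e=\theta_e\|z_e\|$ for $e\in E\setminus s$ and $m_e=0$ otherwise, and let $M=\max|m_e|$. The residual $r$ is the vector $\sum_em_e\zeta_e+\boldsymbol\epsilon$ minus its projection on the span of $s$.

The Gram matrix of $(\zeta_e)_{e\in s}$ differs from the identity by $O(p_0\gamma)$ in maximum row sum. The coefficients of the projection are therefore $O(M+L)$. Uniformly over $e\notin s$, it follows that

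$$\zeta_e^\tau r=m_e+N_e+O\{p_0\gamma(M+L)\},\qquad\|r-\boldsymbol\epsilon\|=O\{\sqrt{p_0}(M+L)\}.$$

If $M\ge10L$, the largest $|\zeta_e^\tau r|$ is at least $0.7M$, while features outside $E$ give at most $0.3M$. Also $\|r\|/\sqrt n\le(1+o(1))M/(10L)$. So the largest $|t_e|$ exceeds $3L$, and a member of $E$ is added.

If $M<10L$, then uniformly over $e\notin s$,

$$t_e=(1+o(1))(m_e+N_e)+o(1), \tag{16}$$

and no feature outside $E$ reaches $3L$. By induction, the first stage adds only members of $E$, and (16) holds when it ends.

*Weak features.* By (14), (16) and the conditions on $a$,

$$t_e^2-a=(1+o(1))\,n\theta_e^2\quad(e\in E\setminus s),\qquad t_e^2<a\quad(e\subseteq S,\ e\notin E). \tag{17}$$

Let the current set be $T\subseteq S$, and consider a candidate with inactive part $J\ne\emptyset$. Apply (15) to its features that meet $J$ and have $t_e^2>a$. By (16), and since $a\to\infty$, their total $\sum(t_e^2-a)$ is less than $2(1+\eta)|J|\ln p$. Removing $J$ strictly improves (6), so the search stays in $S$.

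If $T\ne S$, some $B\subseteq S\setminus T$ with $1\le|B|\le D$ has $n\Delta(B\mid T)\ge2(1+\alpha)|B|\ln p$. The features counted in $\Delta(B\mid T)$ are not in $s$. By (17), adding $B$ strictly improves (6). The search therefore ends at $S$, and (17) gives $\hat E=E$.

*Part (b).* It suffices to prove (10). For $B\in\mathcal B$ we have $n\Delta(B\mid A)\le2(1-\alpha)|B|\ln p$. Since $D\ge2$, we may take $B=e\setminus A$, which gives

$$|\theta_e|\le2L/\sqrt n\quad\text{for all }e\in E\text{ with }e\not\subseteq A. \tag{18}$$

For $B\in\mathcal B\cup\{\emptyset\}$, split the regression function as $g_0+g_B+r_B$. Here $g_0$ contains the intercept and the features inside $A$, $g_B$ contains the other features inside $A\cup B$, and $r_B$ is the remainder. Bold letters denote their vectors of $n$ values. Let $\phi_B$ be the normal density with mean $\boldsymbol g_0+\boldsymbol g_B$ and identity covariance, evaluated at $\boldsymbol y$.

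Let $G_0$ be the event that all active covariate values are at most $\ln n$ in absolute value. Then $P(G_0)\to1$. Let $\bar f_B$ be the density of the sub-probability measure $P(\boldsymbol y\in\cdot\,,G_0\mid w_A,w_B)$. With $\delta=\alpha/8$, we bound the three factors in

$$\frac{\bar f_B}{e^{\ell(A)}}=\frac{\bar f_B}{\phi_B}\cdot\frac{\phi_B}{\phi_\emptyset}\cdot\frac{\phi_\emptyset}{e^{\ell(A)}}.$$

*First factor.* Take two rows that share their covariates in $A\cup B$ and are otherwise independent. Let $R,R'$ be their values of $r_B$, and let $\chi$ indicate that both rows satisfy the truncation. Gaussian integration gives

$$\mathrm E[1_{G_0}\bar f_B/\phi_B]=\mathrm E\int\bar f_B^2/\phi_B\,d\boldsymbol y=(\mathrm E[\chi e^{RR'}])^n.$$

When $\chi=1$, (18) bounds $|R|$ and $|R'|$ by $2p_0L(\ln n)^2/\sqrt n\le1$. Since $1+x+x^2$ is always positive, $\chi e^{RR'}\le1+RR'+(RR')^2$ in every case.

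Each feature of $r_B$ contains a covariate outside $A\cup B$, so $\mathrm E[RR']=0$. Also $\mathrm E(RR')^2\le\mathrm ER^4\le Cp_0^4L^4/n^2=o(L^2/n)$. The displayed expectation is thus at most $p^{o(1)}$, uniformly in $B$. By Markov's inequality and a union bound, $\bar f_B/\phi_B\le p^{\delta|B|}$ for all $B\in\mathcal B$, with probability tending to one.

*Second factor.* We have

$$\ln(\phi_B/\phi_\emptyset)=\tfrac12\|\boldsymbol g_B\|^2+\boldsymbol g_B^\tau\boldsymbol r_B+\boldsymbol g_B^\tau\boldsymbol\epsilon .$$

By (13) and (18), both $\|\boldsymbol g_B\|^2-n\Delta(B\mid A)$ and $\boldsymbol g_B^\tau\boldsymbol r_B$ are $O(p_0^2\gamma L^2)=o(\ln p)$. Given such a design, $\boldsymbol g_B^\tau\boldsymbol\epsilon$ exceeds $\delta|B|\ln p$ with probability at most $p^{-\delta^2|B|/4}$. So $\phi_B/\phi_\emptyset\le p^{(1-\alpha+2\delta)|B|}$ for all $B\in\mathcal B$, with probability tending to one.

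*Third factor.* Its expectation is at most one, so it is at most $p^\delta$ with probability tending to one.

Let $G$ be the intersection of $G_0$ with the events $\{\bar f_B\le p^{(1-\alpha/2)|B|}e^{\ell(A)}\}$, $B\in\mathcal B$. We have shown that $P(G)\to1$. For a given $B$, integrating $\Psi$ against $\bar f_B$ over the corresponding event gives (10). □

### Proof of Theorem 4

Take $2\sigma^2=1$ and write $\Gamma=\Gamma_D(H)$.

For the upper bound, let $A$ attain $\rho_D^*$, put $U=A^c$, and let $(\lambda_B)$ attain $\tau_D(U)$. If a feature $e$ is not inside $A$, then $e\cap U$ is a vertex of $U$ or an edge inside $U$. The feature is counted in $\Delta(B\mid A)$ exactly when $e\cap U\subseteq B$. By (4),

$$\rho_k^*|U|\le\Delta(U\mid A)\le\sum_B\lambda_B\Delta(B\mid A)\le\rho_D^*\,\tau_D(U).$$

Hence $n_D^*/n_k^*\le\Gamma$.

For the lower bound, let $U$ attain $\Gamma$. Linear programming duality gives nonnegative weights on the vertices and edges inside $U$ with two properties. Writing $W(B)$ for the total weight inside $B$, they satisfy $W(U)=\Gamma|U|$, and $W(B)\le|B|$ whenever $B\subseteq U$ and $|B|\le D$. Give each vertex outside $U$ weight $\Gamma$, give all remaining edges weight zero, and use the weights as squared coefficients.

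Taking $A=U^c$ shows that $\rho_D^*\le1$. On the other hand, $W([k])=\Gamma k$, and weak duality gives, for every $A$,

$$W(A)\le\tau_D(A\cap U)+\Gamma|A\setminus U|\le\Gamma|A|.$$

Thus $\Delta(A^c\mid A)\ge\Gamma|A^c|$. In particular, every covariate is active, and $\rho_k^*\ge\Gamma$ by (4). For this model $n_D^*/n_k^*\ge\Gamma$. □
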